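# Lower Bounds on Guidance Strength for Infinite-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion prior on function space can be conditioned by adding a guidance term to its score. If the prior lies in a Cameron–Martin ball of radius $R$, the term given by Doob's $h$-transform has size $O(R)$. Its energy, however, is at most the information gained from the observation, whatever the value of $R$. We ask whether a different guidance term could be small in size as well, and show that in general it cannot. For a single noisy linear measurement, we construct priors with $R^2$ active coefficients for which every guidance term of size below $cR/\log R$ misses the posterior almost completely. The bound holds for all adapted controls, with no limit on energy or computation. In a second example we determine the trade-off up to constants: with energy budget $M$, the least sufficient size is of order $R/\log\min(M,R)$. In the worst case, therefore, the $h$-transform has optimal size at bounded energy, and unlimited energy can save at most a logarithm.

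## 1. Introduction

In Bayesian inverse problems for functions, one looks for samplers that do not deteriorate as the discretisation is refined (Stuart, 2010). Score-based diffusion models have been formulated on Hilbert spaces with this aim (Pidstrigach et al., 2024; Baldassari et al., 2023). Baker, Denker and Frellsen (2026) condition such a model by Doob's $h$-transform. They split the conditional score into the prior score and a guidance term, and they learn the latter with a small preconditioned network, extending Denker et al. (2024).

The guidance term solves a stochastic control problem, and its energy is bounded by the Kullback–Leibler divergence of the posterior from the prior. This bound does not involve the resolution, which suggests that conditioning on a few bits is a mild correction to the pre-trained model. The pointwise bound is very different: it is the Cameron–Martin radius of the prior, which can grow like the square root of the resolution. Since many drifts lead to the same terminal law, one might hope to spread the effort over time and avoid this growth.

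Earlier negative results do not exclude this. Some concern a particular rule, such as classifier-free guidance (Chidambaram et al., 2024). The closest to ours is by Xu et al. (2026), who show that plug-in likelihood guidance with a fixed weight fails as two mixture components separate in the null space of the measurement. Others establish computational hardness (Gupta et al., 2024; Moitra et al., 2026), whereas our posteriors can be sampled by rejection from a bounded expected number of prior draws. It is also known that diffusion models decide features in short time windows (Biroli et al., 2024; Li and Chen, 2024), and Xun and Price (2026) use such windows, for random subsets of the hypercube, to bound the number of score queries. Our priors are of this kind. Those analyses concern the uncontrolled process, and they do not transfer by Girsanov's theorem to controls whose energy grows with $R$.

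**Contributions.** We prove that, for one fixed scalar measurement, every successful guidance term must reach size $R/\log R$ up to a constant (Theorem 3.1). Nearly all the information in the observation must be delivered at this size, so no moment of order $p>2$ can be bounded independently of the resolution (Corollary 3.2). The obstruction occurs in both settings of Baker et al. (Corollary 3.3). Finally, we give matching upper and lower bounds for a second prior (Theorem 4.1). There, a guidance term that acts ahead of the model's decisions improves on the $h$-transform by a logarithmic factor, and no guidance term does better.

## 2. Background and Setup

### 2.1 Infinite-Dimensional Diffusion Models

Let $C$ be an injective trace-class covariance on an infinite-dimensional separable Hilbert space $\mathcal H$, with eigenpairs $(c_k,e_k)_{k\ge0}$. We describe $x\in\mathcal H$ by its whitened coordinates $x_k=\langle x,e_k\rangle/\sqrt{c_k}$. The Cameron–Martin space $U$ has norm $\|x\|_U^2=\sum_kx_k^2$. For a prior $\pi$, the forward process and the score are

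$$
dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t,\quad X_0\sim\pi,\qquad
s(t,x)=-\frac{x-e^{-t/2}\,\mathbb E[X_0\mid X_t=x]}{1-e^{-t}} .
$$

We observe $Y=G(X_0)+\mathcal N(0,\sigma^2)$ and write $\pi^y$ for the posterior.

Baker et al. work under one of two assumptions. In their *Setting 1*, $\pi$ is supported in a ball of radius $R$ in $U$. In their *Setting 2*, $\pi$ has a density proportional to $e^{-\Psi}$ with respect to a Gaussian measure, where $\Psi$ is bounded below, grows at most quadratically and has a Lipschitz gradient.

### 2.2 Guided Samplers

Write $\tilde t=T-t$. A *guided sampler* is a solution, on any filtered probability space, of

$$
dZ_t=\big[\tfrac12Z_t+s(\tilde t,Z_t)+u_t\big]dt+\sqrt C\,dW_t,\qquad 0\le t<T. \tag{1}
$$

The guidance $u$ is any progressively measurable $U$-valued process with locally square-integrable paths. It may depend on $y$, on the prior, on the whole past and on auxiliary randomness. The output is $Z_T=\lim_{t\uparrow T}Z_t$, or a cemetery state if the limit does not exist.

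The initial law may be that of any sum $e^{-T/2}\zeta+\xi$, where $\|\zeta\|_U\le R$ and $\xi$ is centred Gaussian with covariance at most $C$. In Setting 1 this includes $\mathcal N(0,C)$, $\mathrm{Law}(X_T)$ and $\mathrm{Law}(X_T\mid Y=y)$.

We define the *strength* and the *energy* of the guidance by

$$
S(u)=\operatorname*{ess\,sup}_{t,\omega}\,(1-e^{-\tilde t})\|u_t\|_U,\qquad
\mathcal E(u)=\tfrac12\,\mathbb E\int_0^T\|u_t\|_U^2\,dt .
$$

The factor $1-e^{-\tilde t}$ allows the guidance to blow up at the same rate as the score. Lower bounds on $S(u)$ apply in particular to $\sup_t\|u_t\|_U$.

The $h$-transform guidance (Baker et al., 2026, Theorem 3.2) is

$$
u^*_t=\frac{e^{-\tilde t/2}}{1-e^{-\tilde t}}\Big(\mathbb E[X_0\mid X_{\tilde t}=Z_t,Y=y]-\mathbb E[X_0\mid X_{\tilde t}=Z_t]\Big).
$$

Started from $\mathrm{Law}(X_T\mid Y=y)$, it samples $\pi^y$. In Setting 1 it satisfies

$$
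S(u^*)\le2R,\qquad \mathcal E(u^*)\le \mathrm{KL}(\pi^y\,\|\,\pi). \tag{2}
$$

The first bound is immediate. The second follows from Girsanov's theorem, as in Föllmer's entropy formula (Föllmer, 1985; Lehec, 2013). Throughout, $c$ and $K$ denote positive absolute constants.

## 3. A Lower Bound for Every Guidance Term

Consider first the product law under which $x_0$ is uniform on $[0,1]$, the coordinates $x_1,\dots,x_d$ are independent random signs, and all others vanish. We measure $G(x)=x_0$. For this prior, $u^*$ acts on one coordinate and has strength at most $1$.

Our example is an empirical measure of this law. Put $R^2=d+1$ and $N=\lceil e^{R^2/2000}\rceil$. Draw $N$ independent samples

$$
\theta_i=(a_i,\omega_i)\in[0,1]\times\{-1,1\}^d,
$$

and let $\pi_d$ be uniform on them. This prior is in Setting 1, and its atoms have $\mathcal H$-norm at most $\sqrt{\operatorname{tr}C}$ for every $d$. For an interval $J$, let $A_J$ be the set of points within $U$-distance $R/2$ of an atom with $a_i\in J$.

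**Theorem 3.1.** *With probability tending to one as $d\to\infty$, the prior $\pi_d$ has the following property. For every $T\ge14$, every guided sampler with $S(u)\le cR/\log R$, every $b\in(0,\frac12)$ and every interval $J\subset[b,1-b]$,*

$$
\mathbb P(Z_T\in A_J)\le\frac Kb\big(|J|+R^{-1/4}\big).
$$

The proof follows the weights that the score assigns to the atoms. Weak guidance cannot single out $J$ among atoms of polynomially small weight, because their values $a_i$ are too evenly spread. Once an atom is heavier than this, the model accepts or discards it so quickly that weak guidance changes its chances only by a constant factor. The details are in Appendix A.2.

The bound is uniform in $T$ and allows the exact conditional initial law, so it is not an effect of initialisation. For the next two results, we fix for each large $d$ a draw of $\pi_d$ from the event constructed in the proof.

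**Corollary 3.2.** *Let $\varepsilon\in(0,\frac12)$. Take $\sigma$ small enough depending on $\varepsilon$, and then $d$ large enough. For all $y\in[\frac14,\frac34]$ we have $\mathrm{KL}(\pi_d^y\|\pi_d)\le\log(1/\sigma)$, and every guided sampler with $T\ge14$ satisfies the following.*

1. *If $S(u)\le cR/\log R$, then $\mathrm{TV}(\mathrm{Law}(Z_T),\pi_d^y)\ge1-\varepsilon$.*
2. *If $\mathrm{TV}(\mathrm{Law}(Z_T),\pi_d^y)\le\varepsilon$, then*

$$
\tfrac12\,\mathbb E\int_0^T\|u_t\|_U^2\,\mathbf 1\Big\{(1-e^{-\tilde t})\|u_t\|_U>\frac{cR}{\log R}\Big\}\,dt\ \ge\ (1-2\varepsilon)\log\frac1\sigma . \tag{3}
$$

By (2), the total energy of $u^*$ is at most $\log(1/\sigma)$. So (3) says that almost this entire amount must be spent above the threshold, however much is spent below it. It also gives, for every $p>2$,

$$
\mathbb E\int_0^T\|u_t\|_U^p\,dt\ \ge\ 2(1-2\varepsilon)\log\frac1\sigma\cdot\Big(\frac{cR}{\log R}\Big)^{p-2}. \tag{4}
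$$

The obstruction survives smoothing of the prior.

**Corollary 3.3.** *Let $\pi_d'$ be the law at time $\sigma^2$ of the forward process started from $\pi_d$. Then $\pi'_d$ is in Setting 2. With $\varepsilon,\sigma,d,y,T$ chosen as in Corollary 3.2, consider any guided sampler for $\pi_d'$ that starts from its forward marginal or from $\mathcal N(0,C)$. If $\sup_t\|u_t\|_U\le cR/\log R$, then the output is at total variation distance at least $1-\varepsilon$ from the posterior.*

Both corollaries are proved in Appendix A.3.

## 4. Improving on the $h$-Transform

### 4.1 Trading Energy for Strength

We now show that a logarithmic saving can really occur, and find its price. Let $N$ be even with $|\log N-R^2/2000|\le1$. Let $\pi$ be uniform on the $N$ functions $R\sqrt{c_i}\,e_i$, $1\le i\le N$. We measure the power in the lower half of the band:

$$
G(x)=R^{-2}\sum_{1\le k\le N/2}x_k^2,\qquad \sigma=\tfrac1{10},\qquad y=1 .
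$$

The posterior is within $e^{-50}$ of the uniform law on the lower half, and $\mathrm{KL}(\pi^y\|\pi)\le\log2$.

Fix $T\ge14$. Let $S^*(M)$ be the infimum of $S(u)$ over guided samplers that start from $\mathrm{Law}(X_T)$ or $\mathrm{Law}(X_T\mid Y=y)$, have $\mathcal E(u)\le M$, and satisfy $\mathrm{TV}(\mathrm{Law}(Z_T),\pi^y)\le\frac1{10}$.

**Theorem 4.1.** *For all sufficiently large $R$ and all $M\in[2,\infty]$,*

$$
\frac{cR}{\log\min(M,R)}\ \le\ S^*(M)\ \le\ \frac{KR}{\log\min(M,R)} .
$$

The guidance in the upper bound pushes every desirable atom whose unnormalised weight reaches a small threshold. Almost all of these pushes are wasted, which costs energy. In return, the atom that is eventually selected is pushed early, and so for longer. See Appendix A.4 for the proof.

Taking $M=2$ shows that, at bounded energy, the strength bound in (2) is optimal up to a constant. Reducing the strength by a large factor $\lambda$ costs energy $e^{\Theta(\lambda)}$, and is impossible beyond $\lambda$ of order $\log R$.

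### 4.2 Consequences for the Parametrisation

Baker et al. write the guidance as $C^ku_\phi$, with a network $u_\phi$ and $k\in\{0,\frac12,1\}$. For $k\ge\frac12$,

$$
\|C^ku_\phi\|_U\le\|C\|^{k-1/2}\|u_\phi\|_{\mathcal H}.
$$

For the priors $\pi_d$, the network output must therefore reach $\mathcal H$-norm of order $\sqrt d/\log d$. By (4), all its moments above the second diverge with $d$. This holds for every training objective, although the prior samples are uniformly bounded in $\mathcal H$ and the likelihood is fixed.

For $k=0$ there is no such constraint on the network, since $(1-e^{-\tilde t})\|u_t^*\|_{\mathcal H}\le2\sqrt{\operatorname{tr}C}$. For every $k$, clipping the guidance in Cameron–Martin norm at a level $o(\sqrt d/\log d)$ makes the sampler fail.

## 5. Conclusion

The energy needed to condition a diffusion prior is controlled independently of the resolution, but the strength is not. In the worst case over Setting 1, the least sufficient strength is of order $R$ at bounded energy, and it lies between $cR/\log R$ and $2R$ in general. We have shown that the logarithm can be saved for one family of priors; whether it can be saved for all priors remains open. Our results are asymptotic, and the constants have not been optimised. They concern drifts added to the exact prior score, and do not restrict methods that reject or resample trajectories.

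## A. Proofs

Throughout, $R$ is sufficiently large and $K$ may change from line to line.

### A.1 The Weights of the Atoms

Both priors are uniform on vectors $\theta_1,\dots,\theta_N$ that occupy finitely many whitened coordinates. We work in those coordinates, with Euclidean norm $|\cdot|$, and assume

$$
R^2-1\le|\theta_i|^2\le R^2,\qquad \langle\theta_i,\theta_j\rangle\le \frac{R^2}{20}\ \ (i\ne j),\qquad \Big|\log N-\frac{R^2}{2000}\Big|\le1 . \tag{5}
$$

In particular, distinct atoms are at distance at least $R$.

We use the standard change of variables to stochastic localisation (Eldan, 2013; Montanari, 2023). Set

$$
r=(e^{\tilde t}-1)^{-1},\qquad \beta=\sqrt{r(1+r)},\qquad V_r=\beta Z_t,\qquad v_r=u_t/\beta .
$$

Then $dr=\beta^2dt$, and $r$ runs from $r_T=(e^T-1)^{-1}$ to $\infty$. Equation (1) becomes

$$
dV_r=(m_r+v_r)\,dr+dB_r,\qquad m_r=\sum_iw_i\theta_i,\qquad w_i\propto e^{\langle V_r,\theta_i\rangle-r|\theta_i|^2/2},
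$$

where $B$ is a Brownian motion and $\sum_iw_i=1$. Writing $S=S(u)$, we have

$$
|v_r|\le S\sqrt{1+1/r},\qquad \tfrac12\,\mathbb E\int|v_r|^2dr\le\mathcal E(u).
$$

When the output exists, its coordinates are $\lim_{r\to\infty}V_r/r$.

By Itô's formula, $dw_i=w_i\langle\theta_i-m,\,dB+v\,dr\rangle$. Equivalently,

$$
dw_i=w_i(1-w_i)\langle\Delta_i,\,dB+v\,dr\rangle,\qquad \Delta_i=\theta_i-\sum_{j\ne i}\frac{w_j}{1-w_i}\theta_j .
$$

Pairing $\Delta_i$ with $\theta_i$ and using (5) gives $|\Delta_i|\ge R/2$, and clearly $|\Delta_i|\le2R$.

Put $r_0=10^{-6}$, so that $r_T\le r_0$ when $T\ge14$. For the rest of this subsection, assume

$$
S\le10^{-5}\kappa R\qquad\text{for some }\kappa\text{ with }\ \frac1{10\log R}\le\kappa\le\frac1{12}. \tag{6}
$$

Then $\int_{r_T}^{r_0}|v|\le r_0R$, $\int_{r_T}^1|v|\le3S$, and $|v_r|\le\kappa R/16$ for $r\ge r_0$. Hence, for $r\ge r_0$ and $\varphi\in C^2(0,1)$, the drift of $\varphi(w_i)$ is

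$$
w_i(1-w_i)|\Delta_i|^2\Big[\tfrac12w_i(1-w_i)\varphi''(w_i)+\eta_i\varphi'(w_i)\Big], \tag{7}
$$

where $\eta_i=\langle\Delta_i,v\rangle/|\Delta_i|^2$ satisfies $|\eta_i|\le\kappa/8$.

**Lemma A.1.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ke^{-R^2/8000}$ on which $\max_iw_i(r)\le e^{-R^2/4000}$ for all $r\le r_0$.*

*Proof.* After enlarging the initial $\sigma$-field by independent randomness, we may write

$$
V_r=r_T\zeta+\int_{r_T}^r(m+v)+\Gamma_r. \tag{8}
$$

Here $\Gamma$ is a centred Gaussian martingale whose variance in every unit direction is at most $r+r_T^2\le2r$. Let $\mathcal G$ be the event that

$$
\max_i\sup_{r'\le r}|\langle\Gamma_{r'},\theta_i\rangle|\le R^2\sqrt r/20\qquad\text{for both }r=r_0\text{ and }r=1 .
$$

The Gaussian maximal inequality gives $\mathbb P(\mathcal G^c)\le4Ne^{-R^2/1600}$. On $\mathcal G$, for $r\le r_0$,

$$
|\langle V_r,\theta_i\rangle|\le(2r_0+\sqrt{r_0}/20)R^2\le6\cdot10^{-5}R^2. \tag{9}
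$$

Therefore $w_i\le N^{-1}\exp(1.2\cdot10^{-4}R^2+1)\le e^{-R^2/4000}$. ∎

The next lemma limits the time during which atoms of appreciable weight remain undecided, uniformly over the guidance. Define

$$
D_r=\sum_iw_i^{1+\kappa}(1-w_i).
$$

**Lemma A.2.** $\displaystyle\mathbb E\int_{r_0}^\infty D_r\,dr\le\frac{48}{\kappa R^2}$.

*Proof.* Take $\varphi(w)=w^{1+\kappa}+\psi(w)$, where $\psi(w)=1-\sqrt{1-w}-w/2$. The power contributes at least

$$
\kappa(1+\kappa)w^\kappa\Big(\frac{1-w}2-\frac18\Big)
$$

to the bracket in (7). Since

$$
\tfrac12w(1-w)\psi''=\frac{w}{8\sqrt{1-w}},\qquad 0\le\psi'\le\frac w{2\sqrt{1-w}},
$$

the function $\psi$ contributes at least $w/16$.

For $w\le\frac12$ the bracket is thus at least $\kappa w^\kappa/8$. For $w>\frac12$ it is at least $\frac1{32}-\frac\kappa4\ge\frac\kappa8$. So $\sum_i\varphi(w_i)$ has drift at least $\kappa R^2D_r/32$. This sum takes values in $[0,\frac32]$, because $0\le\psi\le w/2$. Localisation and monotone convergence finish the proof. ∎

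Call $i$ the *winner* if $w_i(r)\ge\frac34$ for all $r\ge1$ and $\limsup_{r\to\infty}|V_r/r-\theta_i|\le S$. If a winner exists and the output is within $R/2$ of $\theta_j$, then $j$ is the winner.

**Lemma A.3.** *A winner exists with probability at least $1-KR^{-1/4}$.*

*Proof.* Let $F_r=\log\big(N^{-1}\sum_ie^{\langle V_r,\theta_i\rangle-r|\theta_i|^2/2}\big)$. Then

$$
dF=\langle m,dB\rangle+\big(\tfrac12|m|^2+\langle m,v\rangle\big)dr,
$$

and the drift is at least $\frac14|m|^2-|v|^2$. By the exponential supermartingale inequality,

$$
\int_{r_0}^1\langle m,dB\rangle+\tfrac14\int_{r_0}^1|m|^2dr\ge-R
$$

except with probability $e^{-R/2}$. Work on the intersection of this event with $\mathcal G$. By (9) and the bound on $v$, we have $F_1\ge-R^2/1000$. Some $i$ therefore has $\langle V_1,\theta_i\rangle\ge0.49R^2$.

On the other hand, $\langle m,\theta_i\rangle\le R^2(w_i+\frac1{20})$ by (5). So (8) gives

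$$
\langle V_1,\theta_i\rangle\le R^2\Big(\int_{r_0}^1w_i\,dr+0.11\Big).
$$

Hence $w_i\ge\frac14$ on a subset of $[r_0,1]$ of measure at least $\frac18$. If no weight reaches $1-1/R$ during $[r_0,1]$, it follows that $\int_{r_0}^1D_r\,dr\ge1/(128R)$. By Lemma A.2, this has probability at most $K\log R/R$.

Consider the first time after $r_0$ at which some weight $w_j$ is at least $1-1/R$. Its logit $\ell=\log\frac{w_j}{1-w_j}$ satisfies

$$
d\ell=\langle\Delta_j,dB\rangle+\big(w_j-\tfrac12+\eta_j\big)|\Delta_j|^2dr .
$$

While $w_j\ge\frac34$, the drift is at least $|\Delta_j|^2/8$, so $e^{-\ell/4}$ is a supermartingale. Thus $w_j$ returns to $\frac34$ with probability at most $(3/(R-1))^{1/4}$. If it does not return, the strong law for martingales gives $\ell\to\infty$. Then $m_r\to\theta_j$, and (8) shows that $j$ is the winner. ∎

### A.2 Proof of Theorem 3.1

By Hoeffding's inequality, the atoms of $\pi_d$ violate (5) with probability at most $N^2\exp(-(d/20-1)^2/2d)$, which tends to zero. We need one more property: no half-space can favour an interior interval of the observed coordinate.

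**Lemma A.4.** *With probability tending to one, the empirical distribution function of the $a_i$ is within $d/\sqrt N$ of the uniform one, and the following holds. For all $b\in[2/d,\frac12)$, all intervals $J\subset[b,1-b]$ and all sets $H=\{x:\langle h,x\rangle>\tau\}\subset\mathbb R^{d+1}$,*

$$
\#\{i:\theta_i\in H,\ a_i\in J\}\le\rho\,\#\{i:\theta_i\in H\}+2d^3,\qquad \rho:=\frac{2(|J|+1/d)}b .
$$

*Proof.* Condition on the $\omega_i$. By Sauer's lemma, half-spaces of $\mathbb R^d$ cut out at most $(N+1)^{d+1}$ index sets $I$ from these points.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the empirical distribution function of $n$ independent samples deviates by more than $x$ with probability at most $2e^{-2nx^2}$. Apply it to each nonempty $I$ with $x=d/(2\sqrt{|I|})$. Except with probability $2(N+1)^{d+1}e^{-d^2/2}\to0$, all these $I$ and all intervals $J'\subset[0,1]$ satisfy

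$$
\big|\#\{i\in I:a_i\in J'\}-|J'||I|\big|\le d\sqrt{|I|}\le|I|/d+d^3 .
$$

The full index set gives the first claim.

For the second claim, we may assume $\rho\le1$. Write $h=(h_0,h')$ and suppose $h_0\ge0$; the other case is symmetric. Take

$$
I=\{i:h_0(1-b)+\langle h',\omega_i\rangle>\tau\}.
$$

If $\theta_i\in H$ and $a_i\in J$, then $i\in I$. So the left side of the claim is at most $(|J|+1/d)|I|+d^3$. If $i\in I$ and $a_i\ge1-b$, then $\theta_i\in H$. So $\#\{i:\theta_i\in H\}\ge b|I|/2-d^3$. Eliminating $|I|$ gives the result. ∎

Fix a draw satisfying (5) and Lemma A.4. The theorem is trivial unless $b\ge2/d$ and $\rho\le1$, so assume both. Put

$$
\delta=R^{-10},\qquad\kappa=\frac1{\log(1/\delta)} .
$$

Then $\delta^{-\kappa}=e$, and (6) holds if $c=10^{-6}$.

*Step 1: light atoms.* Let $r\le1$ and $\tilde w_i=w_ie^{ra_i^2/2}$, so that $w_i\le\tilde w_i\le\sqrt e\,w_i$. Since $|\theta_i|^2=a_i^2+d$, the numbers $\tilde w_i$ are proportional to $e^{\langle V_r,\theta_i\rangle}$. Each set $\{i:\tilde w_i>x\}$ is therefore of the form treated in Lemma A.4, whatever the value of $V_r$. Integrating that lemma against $d(x^{1+\kappa})$ over $(0,\delta)$ gives

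$$
\sum_{a_i\in J}\min(w_i,\delta)^{1+\kappa}\le2\rho\sum_i\min(w_i,\delta)^{1+\kappa}+2d^3\delta\le4\rho D_r+4d^3\delta . \tag{10}
$$

The last inequality uses that at most one weight exceeds $\frac12$.

*Step 2: heavy atoms.* Let

$$
\chi(w)=\min\big(\delta^{-\kappa}w^{1+\kappa},\ \delta^\kappa w^{1-\kappa}\big).
$$

This function is increasing, has a concave kink at $\delta$, and satisfies $\chi(\frac12)\ge1/(2e)$. For $\delta<w\le\frac12$, the bracket in (7) is

$$
\delta^\kappa(1-\kappa)w^{-\kappa}\big(\eta_i-\tfrac\kappa2(1-w)\big)\le0 .
$$

For $w<\delta$, the whole drift (7) is at most $8\kappa R^2w^{1+\kappa}$. The kink contributes a nonpositive local time term in the Itô–Tanaka formula.

Start at $r_0$, and stop each $w_i$ when it is first at least $\frac12$, or at $r=1$. Summing over the atoms with $a_i\in J$ gives

$$
\frac1{2e}\sum_{a_i\in J}\mathbb P\Big(\max_{[r_0,1]}w_i\ge\tfrac12\Big)
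\le\mathbb E\sum_i\chi(w_i(r_0))+8\kappa R^2\,\mathbb E\int_{r_0}^1\sum_{a_i\in J}\min(w_i,\delta)^{1+\kappa}dr .
$$

The first term on the right is at most $e\,\mathbb E\max_iw_i(r_0)^\kappa$, which is at most $K/R$ by Lemma A.1. By (10) and Lemma A.2, the second is at most $K\rho+KR^{-2}$. Together with Lemma A.3, this proves

$$
\mathbb P(\text{there is no winner, or the winner has }a_i\in J)\le\frac Kb\big(|J|+R^{-1/4}\big). \tag{11}
$$

This event contains $\{Z_T\in A_J\}$. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Let $J$ be the interval centred at $y$ with half-length $\sigma\sqrt{2\log(1/\sigma)}$. For small $\sigma$, it lies in $[\frac18,\frac78]$. The empirical distribution function of the $a_i$ converges uniformly to the uniform one. So, for large $d$ and uniformly in $y$,

$$
N^{-1}\sum_ie^{-(y-a_i)^2/2\sigma^2}\ge\sigma,\qquad\pi_d^y(A_J)\ge1-3\sigma .
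$$

The first inequality gives $d\pi_d^y/d\pi_d\le1/\sigma$, and hence the bound on the divergence. By Theorem 3.1, every sampler of strength at most $cR/\log R$ has

$$
\mathbb P(Z_T\in A_J)\le q:=K\sigma\sqrt{\log(1/\sigma)} .
$$

This proves part 1.

For part 2, split $u=u^{\le}+u^>$ according to the indicator in (3). We may assume $\mathcal E(u^>)<\infty$. Switch the guidance off when $\int\|u^>\|_U^2$ reaches $n$. The resulting sampler $Z^{(n)}$ agrees with $Z$ with probability tending to one as $n\to\infty$.

By Girsanov's theorem, there is an equivalent measure $\mathbb P'$ under which $Z^{(n)}$ has the same initial law and is guided by the stopped $u^\le$ alone. Moreover, $\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathcal E(u^>)$. Theorem 3.1 gives $\mathbb P'(Z_T^{(n)}\in A_J)\le q$. By the data processing inequality,

$$
\mathcal E(u^>)\ge\mathbb P(Z^{(n)}_T\in A_J)\log(1/q)-\log2 .
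$$

As $n\to\infty$, the probability on the right tends to a limit of at least $1-3\sigma-\varepsilon$. Since $\log(1/q)/\log(1/\sigma)\to1$ as $\sigma\to0$, we obtain (3). ∎

*Proof of Corollary 3.3.* Put $t_1=\sigma^2$, and let $r_1\ge1$ and $\beta_1$ be the corresponding values of $r$ and $\beta$. Let $C_\pi$ equal $C$ on the first $d+1$ coordinates and $(1-e^{-t_1})C$ on the others. With respect to $\mathcal N(0,C_\pi)$, the potential of $\pi_d'$ depends only on the first $d+1$ coordinates. Up to a constant, it is

$$
\Psi(x)=\tfrac{r_1}2|x|^2-\log\sum_ie^{\beta_1\langle x,\theta_i\rangle-r_1|\theta_i|^2/2}.
$$

This is bounded below, grows quadratically and has bounded Hessian, so Setting 2 holds.

A guided sampler for $\pi_d'$ is a guided sampler for $\pi_d$ with horizon $T+t_1$, stopped at $r_1$. Continue it with $u=0$. Let $J=[y-\sqrt\sigma,y+\sqrt\sigma]$, and let $A$ be the set of states at $r_1$ in which some atom with $a_i\in J$ has weight at least $\frac34$. By (11), the output lies in $A$ with probability at most $K\sqrt\sigma+o(1)$.

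The prior $\pi'_d$ is a mixture of $N$ Gaussians. Under the $i$-th component,

$$
\mathbb E\sum_{j\ne i}\sqrt{w_j/w_i}=\sum_{j\ne i}e^{-r_1|\theta_i-\theta_j|^2/8}\le Ne^{-R^2/8}\to0 .
$$

So the weight of the sampled component is at least $\frac34$ with probability tending to one. This remains true under the posterior, whose density is bounded uniformly in $d$. The posterior probability of component $i$ is proportional to

$$
\exp\Big(-\frac{(y-e^{-t_1/2}a_i)^2}{2(\sigma^2+1-e^{-t_1})}\Big).
$$

As $d\to\infty$ and then $\sigma\to0$, these probabilities concentrate on $\{a_i\in J\}$. Hence the posterior mass of $A$ tends to one. ∎

### A.4 Proof of Theorem 4.1

Here $\theta_i$ is $R$ times the $i$-th unit vector, so (5) holds. Let $\mathcal L=\{1,\dots,N/2\}$. It suffices to treat $M\ge M_0$ for a large absolute constant $M_0$. For smaller $M$, the lower bound follows by monotonicity and the upper bound follows from (2).

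**Lower bound.** Put $M'=\min(M,R^2)$, $\delta=(M')^{-2}$ and $\kappa=1/\log(1/\delta)$. Suppose that $\mathcal E(u)\le M$ and $S\le10^{-7}\kappa R$, so that (6) holds. We show that the sampler fails.

The process $p=\sum_{i\in\mathcal L}w_i$ satisfies

$$
dp=\langle g,\,dB+v\,dr\rangle,\qquad g_i=Rw_i(\mathbf 1_{\mathcal L}(i)-p),\qquad|g_i|\le Rw_i(1-w_i).
$$

At time $r_T$, the mixture over either half of the atoms has $\chi^2$-divergence $2(e^{R^2r_T}-1)/N=o(1)$ from pure noise. The two permitted initial laws are therefore $o(1)$ apart in total variation, and $\mathbb Ep(r_T)=\frac12+o(1)$.

We have $|g|\le R\max_i\sqrt{w_i}$ and $\int_{r_T}^{r_0}|v|\le R$. By Lemma A.1, the interval $[r_T,r_0]$ changes $\mathbb Ep$ by $o(1)$.

On $[r_0,1]$ we have $|v|\le1.1\cdot10^{-4}\kappa R$ and $\mathbb E\int|v|^2\le2M'$. By Lemma A.2, the coordinates with $w_i>\delta$ change $\mathbb Ep$ by at most

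$$
1.1\cdot10^{-4}\kappa R\cdot R\,\delta^{-\kappa}\,\mathbb E\int_{r_0}^1 D_r\,dr\le0.02 .
$$

By the Cauchy–Schwarz inequality and Lemma A.2, the remaining coordinates change it by at most

$$
\Big(2M'R^2\delta^{1-\kappa}\,\mathbb E\int_{r_0}^1D_r\,dr\Big)^{1/2}\le\Big(\frac{192e\log M'}{M'}\Big)^{1/2}\le0.02 .
$$

Thus $\mathbb Ep(1)\le0.55$. A winner in $\mathcal L$ forces $p(1)\ge\frac34$. By Lemma A.3, the output is an atom of the lower half with probability at most $\frac34$, so the sampler fails. Finally, $1/\kappa\le4\log\min(M,R)$.

**Upper bound.** Now put $\delta=1/\min(M,R^{1/4})$ and $\Lambda=\log(1/\delta)$. Define the unnormalised weights

$$
z_k=N^{-1}e^{RV_k-R^2r/2}.
$$

For $k\in\mathcal L$, let $\tau_k$ be the first $r\ge r_T$ with $z_k\ge\delta$. Set $v_k=5R/\Lambda$ on $[\tau_k,\tau_k+\Lambda/R^2]$, and $v_k=0$ otherwise. We call this a *push*. Coordinates outside $\mathcal L$ are never pushed.

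*Step 1: a representation.* Under a measure $\mathbb P_0$, let $I$ be uniform and $V_r=r\theta_I+W_r$, with $W$ a Brownian motion independent of $I$. This is the unguided process, and $B=V-\int m$ is a Brownian motion in the filtration of $V$. The integral $\int|v|^2$ is bounded, so we may define

$$
d\mathbb Q=e^{\int\langle v,dB\rangle-\frac12\int|v|^2}d\mathbb P_0,\qquad
d\tilde{\mathbb P}=e^{\int\langle v,dW\rangle-\frac12\int|v|^2}d\mathbb P_0 .
$$

Under $\mathbb Q$, the process $V$ is the guided sampler started from $\mathrm{Law}(X_T)$, and its output is $\theta_I$. Under $\tilde{\mathbb P}$, the index $I$ is uniform and $\tilde W=W-\int v$ is an independent Brownian motion.

Since $z_I\to\infty$, the coordinate $I$ is pushed whenever $I\in\mathcal L$. Using $dB=dW+(\theta_I-m)\,dr$, we obtain

$$
\frac{d\mathbb Q}{d\tilde{\mathbb P}}=\exp\big(5\cdot\mathbf 1\{I\in\mathcal L\}-A\big)\le e^5,\qquad A=R\int\sum_kv_kw_k\,dr\ge0 . \tag{12}
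$$

Consequently,

$$
\tilde{\mathbb E}[e^{-A}\mid I\in\mathcal L]\le2e^{-5},\qquad \mathbb Q(I\notin\mathcal L)=\tfrac12\,\tilde{\mathbb E}[e^{-A}\mid I\notin\mathcal L]. \tag{13}
$$

*Step 2: the trigger times.* Work under $\tilde{\mathbb P}$, and let

$$
z_k^\circ=N^{-1}\exp\big(R\tilde W_k+R^2r(\mathbf 1\{k=I\}-\tfrac12)\big).
$$

Then $z_k^\circ\le z_k\le e^5z_k^\circ$, and $\tau_k$ is determined by $z_k^\circ$. Given $I$, these paths are independent. For $k\ne I$, the path $z_k^\circ$ reaches $\delta$ with probability $1/(N\delta)$. So the expected number of pushes is at most $1+1/\delta$.

Given that $z_k^\circ$ reaches $\delta$, the hitting time multiplied by $R^2$ is distributed as the passage time of a Brownian motion with drift $\frac12$ to the level $h=\log(N\delta)\ge R^2/4000$. Its density is

$$
h(2\pi x^3)^{-1/2}e^{-(h-x/2)^2/2x}\le K/\sqrt h\le K/R,
$$

and its mass on $[0,r_0R^2]$ is at most $e^{-cR^2}$. With probability $1-o(1)$, therefore, no path reaches $\delta$ before $r_0$. Summing over pairs, two pushes overlap with probability at most $K\Lambda/(\delta^2R)+o(1)=o(1)$.

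*Step 3: a coupling.* Fix $i\in\mathcal L$ and $j\notin\mathcal L$. Couple the cases $I=i$ and $I=j$ by exchanging $\tilde W_i$ and $\tilde W_j$, and write $A^{(i)}$ and $A^{(j)}$ for the two values of $A$. We discard three events.

- The path among $z^\circ_i,z^\circ_j$ that does not belong to $I$ reaches $\delta$. This has probability $1/(N\delta)$.
- The sum $\sum_kz_k^\circ$ falls below $\delta^{1/8}$. Its reciprocal is the likelihood ratio of pure noise against the unguided process, so it is a nonnegative supermartingale started at $1$. By symmetry, its law is unchanged by conditioning on $I$. The probability is at most $\delta^{1/8}$.
- The path $z_I^\circ$ reaches $\delta$ before $r_0$, or exceeds $\delta^{1/4}$ within time $\Lambda/R^2$ of reaching $\delta$. By Step 2 and the Gaussian maximal inequality, the probability is at most $o(1)+e^{-\Lambda/32}$.

Outside these events, $\sum_kz_k$ is at least as large in the case $I=i$ as in the case $I=j$. For $k\ne i,j$, both $z_k$ and $v_k$ are the same in the two cases. These coordinates therefore contribute no more to $A^{(i)}$ than to $A^{(j)}$.

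In the case $I=i$, we have $w_i\le e^5\delta^{1/8}$ during the push of coordinate $i$. That push contributes at most $5e^5\delta^{1/8}\le1$. Hence $A^{(i)}\le A^{(j)}+1$. For large $M_0$ and $R$, the discarded events have total probability at most $0.02$. By symmetry and (13),

$$
\mathbb Q(I\notin\mathcal L)\le e^{-4}+0.01<0.03 .
$$

*Step 4: conclusion.* Switch the guidance off permanently at the first overlap of two pushes. By Step 2 and (12), this changes the output law by $o(1)$. The output is still an atom, and its law is invariant under permutations of $\mathcal L$. It is therefore within $\frac1{10}$ of $\pi^y$ in total variation.

At most one push is now active at a time, so

$$
S(u)\le\sup_r|v_r|\le\frac{5R}\Lambda\le\frac{20R}{\log\min(M,R)} .
$$

Each push costs energy $25/(2\Lambda)$. By Step 2 and (12), for large $M_0$ and $R$,

$$
\mathcal E(u)\le\frac{25e^5}{2\Lambda}\Big(1+\frac1\delta\Big)\le\frac1\delta\le M .
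$$

This completes the proof. ∎
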